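# AnchorHV: Near-Optimal Hypervolume Weighting for Federated Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHV balances $m$ tasks in federated learning by minimizing a log-hypervolume objective $\Phi$, with task weights computed from noisy loss reports. Its stationarity bound contains an error floor, and it assumes that the whole trajectory keeps a margin $\rho$ from the reference losses. We remove both limitations with a new server rule, **AnchorHV**. Clients still train on one weighted loss and exchange $\Theta(d+m)$ scalars. If only the initial model has positive slack, then with high probability every broadcast model has positive slack, and the method finds $\hat\theta$ with $\|\nabla\Phi(\hat\theta)\|\le\varepsilon$. With $M$ clients per round and $K$ local steps, the noise-dependent part of the round complexity is
$$
\frac{m^3L\Delta\,\sigma^2}{MK\rho^3\varepsilon^4}+\frac{m^2Lr\,\tau^2}{M\rho^4\varepsilon^2},
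$$
up to one logarithmic factor that stays bounded as $\varepsilon\to0$. Here $\sigma^2$ and $\tau^2$ are the gradient and report variances, $L$ is the smoothness constant, $r$ is the largest reference, and $\Delta$ is the initial gap. No bound on client heterogeneity is needed. We prove that both terms are necessary for every algorithm, even with unlimited communication. We also show that FedHV itself does have an error floor.

## 1 Introduction

In task-wise federated multi-objective optimization (FedMOO), many clients train one model for several competing tasks. The server must decide how much weight each task receives, and collecting a separate update for every task is expensive. FedHV (Dehghanpour et al., 2026) collects $m$ loss values instead. It weights each task by the inverse of its slack $r_i-f_i(\theta)$ relative to a reference $r_i$. With exact losses, this gives the gradient direction of $\Phi=-\sum_i\log(r_i-f_i)$.

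For tasks with common constants, the explicit form of their Theorem 4.1 gives the following bound after tuning the step size:
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\theta^t)\|^2\lesssim\frac{m^2\sigma}{\rho^2}\sqrt{\frac{Lr\Delta}{T}}+\frac{m^2Lr}{\rho^4}\,\Xi_{\rm loss}+\cdots\tag{1}
$$
The omitted terms account for heterogeneity, drift and higher-order effects. The report error $\Xi_{\rm loss}$ does not decrease with $T$. Under partial participation it is generally positive even when each client reports its loss exactly. The theorem also assumes that all slacks stay above $\rho$ almost surely along the trajectory. A separate safety certificate in that paper needs bounded stochastic gradients and a budget condition, and the budget is eventually exceeded under the $T^{-1/2}$ step size.

AnchorHV addresses both points. It solves proximal problems in small balls around *anchor* models, and it carries the anchor's loss vector forward using reports of loss *differences*. The noise in a difference is governed by the gradient variance and the distance moved. Loss levels therefore have to be measured only a bounded number of times, however small $\varepsilon$ is.

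**Contributions.**

- **Upper bound.** AnchorHV has no error floor (Theorem 4.1). Up to a logarithm, the floor in (1) is divided by $T$, and the leading term is divided by $\sqrt{mMKr/\rho}$.
- **Safety.** Positive slack along the run becomes a conclusion. It requires only finite variances, and the margin need not be known.
- **Lower bounds.** Both noise terms are optimal jointly in all their parameters, up to that logarithm (Theorem 4.3). FedHV does have a floor (Proposition 4.4), and the margin $\rho$ cannot be replaced by the initial slack (Proposition 4.5).

## 2 Related Work

**Hypervolume weighting and FedMOO.** Inverse-slack weights are due to Miranda and Von Zuben (2016). Our setting and client routine are those of Dehghanpour et al. (2026), whose theorem is the only federated guarantee for $\Phi$ that we know. FSMGDA (Yang et al., 2023) and FedCMOO (Askin et al., 2025) reach Pareto stationarity at rate $T^{-1/2}$. Zhao et al. (2026) obtain $T^{-2/3}$, using smoothness of every sample loss, full participation and $\Theta(md)$ communication. Pareto stationarity is weaker than stationarity of $\Phi$, because it does not prescribe the weights. Under our assumptions, Theorem 4.3 excludes a $T^{-2/3}$ rate.

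**Compositional optimization.** Tracking the inner function is the standard remedy for plug-in bias (Ghadimi et al., 2020; Chen et al., 2021), including in federated learning (Khanduri et al., 2023). These analyses assume a globally smooth outer function, and the variance of the inner values multiplies $\varepsilon^{-4}$. Our tracker applies the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) to loss values.

**Minimax optimization.** The closest method is SAPD+ (X. Zhang et al., 2022), an inexact proximal-point method (see also Davis and Grimmer, 2019) with a primal–dual inner solver. Substituting the constants of the dual form of $\Phi$ into its Theorem 1 gives the form of our gradient-noise term. It also gives a report-noise term of order $m^3L^2\tau^2/(M\rho^4\varepsilon^4)$ times the initial gap, and it does not keep iterates inside the domain of $\Phi$. We reduce the cost of report noise from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. S. Zhang et al. (2026) and Wu et al. (2026) prove lower bounds for general nonconvex–strongly-concave problems, the latter including an $\varepsilon^{-2}$ bound from a hidden-sign test. Our lower bounds hold within the log-hypervolume class.

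**Safe optimization and other tools.** Limiting moves by an estimated slack is used by Usmanova et al. (2022) and Usmanova and Levy (2025) for constrained problems. We also use stochastic extragradient (Juditsky et al., 2011), recursive regularization (Allen-Zhu, 2018), selection among random iterates (Ghadimi and Lan, 2013), and majority-based confidence boosting (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

## 3 AnchorHV

### 3.1 Task-wise federated multi-objective optimization

There are $N$ clients and $m$ tasks. The global losses are $f_i=N^{-1}\sum_kf_i^{(k)}$ on $\mathbb R^d$, and $\mathbf F=(f_1,\dots,f_m)$. Given references $\mathbf r=(r_1,\dots,r_m)$, write
$$
r=\max_ir_i,\qquad s_i=r_i-f_i,\qquad \mathbf s=\mathbf r-\mathbf F,\qquad s_{\min}=\min_is_i .
$$
A model is *safe* if it lies in $\mathcal D=\{s_{\min}>0\}$. We set $\Phi=-\sum_i\log s_i$ on $\mathcal D$ and $\Phi=+\infty$ elsewhere. The constants $L,\sigma,\nu,\Xi$ used below are defined in Section 4.1, and $G=\sqrt{2Lr}$.

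### 3.2 Anchored log-hypervolume problems

Given an accuracy $\varepsilon$ and a failure probability $\delta$, the method tries the margins $\hat\rho=r,r/2,r/4,\dots$ in turn. A trial uses
$$
\kappa=\frac{2r}{\hat\rho},\quad\lambda=\frac{mL}{\hat\rho},\quad R=\frac{\hat\rho}{G},\quad a=\frac{\varepsilon}{52\lambda},\quad\bar e=\hat\rho\sqrt\lambda\,a,\quad q=\Big\lceil2\log_2\frac{18\kappa^3}{\delta}\Big\rceil .
$$
Let $x$ be an anchor and let $\mathbf y=\mathbf F(x)+\mathbf e$ be an estimate of its losses. Adding loss differences to $\mathbf y$ gives access to the shifted objective $\Phi_{\mathbf e}=-\sum_i\log(s_i-e_i)$. The routine $\mathrm{Solve}(x,\mathbf y;\mu,v,\alpha)$ approximates, to distance $\alpha$, the point
$$
p_{\mathbf e}=\arg\min_{\theta\in B(x,R)}\ \Phi_{\mathbf e}(\theta)+\mu\|\theta-v\|^2,\tag{2}
$$
where $B(x,R)$ is the closed ball. It treats the task weights as dual variables, through the identity $-\log s=\max_{u>0}(1+\log u-us)$. This expression is linear in the slack, so noisy reports introduce no bias. The optimal dual variables are the inverse slacks. Appendix A.2 specifies the routine.

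### 3.3 Federated protocol

**Queries.** The server broadcasts a model $\theta$ and a probability vector $\mathbf w$. Each sampled client runs $K$ SGD steps of size $\eta_\ell$ on its $\mathbf w$-weighted loss. It returns its update $\Delta\theta_k$ and an $m$-dimensional report. A *level report* estimates its losses at $\theta$. A *difference report* estimates its losses at $\theta$ minus those at the anchor $x$. The server averages the reports, and it averages the vectors $-\Delta\theta_k/(\eta_\ell K)$ to obtain $g$.

A query is carried out in one of two modes.

- In *direct mode*, a query is one round.
- In *pooled mode*, the server repeats the broadcast until every client has replied $n_p=\lceil\log2N\rceil$ times. It averages the first $n_p$ replies of each client.

The uplink has the same size as in FedHV. The downlink carries at most one more vector, the anchor. If clients report on their full datasets, which is the FedHV default, pooled mode need not send the anchor, since the server can subtract two exact level reports.

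**Medoids.** For each of $q$ given points, consider the smallest ball centered there that contains more than $q/2$ of the points. The *medoid* is the point whose ball is smallest.

**Tracker.** The server keeps $q$ estimates of the anchor's loss vector, each built from its own queries. A *reading* is their medoid. Put $V=\bar e^2/576$.

- A *reset* replaces each estimate by the average of $1+\lceil2m\Xi/V\rceil$ level queries.
- A *move* from $x$ to $x'$ adds to each estimate the average of $1+\lceil2m^2\nu^2/(\lambda V)\rceil$ difference queries at $x'$ with anchor $x$.
- If the squared lengths of the moves since the last reset, including the current move, would sum to more than $m/\lambda$, the tracker resets at $x'$ instead.

**Algorithm 1 (AnchorHV).** For $\hat\rho=r,r/2,\dots$, run the following trial until a model is returned.

1. *Descent.* Set $x_1=\theta^0$ and reset the tracker there. For $j=1,2,\dots$:
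   - Take a reading $\mathbf y_j$. If some coordinate of $\mathbf r-\mathbf y_j$ is below $4\hat\rho$, abandon the trial.
   - Set $x_{j+1}=\mathrm{Solve}(x_j,\mathbf y_j;\lambda,x_j,a)$.
   - If $\sum_{i\le j}\|x_{i+1}-x_i\|^2\le81ja^2$, set $J=j$ and go to phase 2. Otherwise move the tracker to $x_{j+1}$.
2. *Selection.* Draw $q$ independent uniform indices from $\{1,\dots,J\}$. For each distinct index $i$ drawn, compute a fresh $x_i'=\mathrm{Solve}(x_i,\mathbf y_i;\lambda,x_i,a)$. Let $x$ be the drawn anchor with the smallest $\|x_i'-x_i\|$.
3. *Refinement.* Reset at $x$ with $V/\kappa$ in place of $V$, and take a reading $\mathbf y$. Put $v_0=x$ and $n=\lceil\log_4\kappa\rceil$. For $k=0,\dots,n-1$, set
$$
\mu_k=\lambda\sum_{i=0}^k4^i,\qquad\bar v_k=\frac{\lambda}{\mu_k}\sum_{i=0}^k4^iv_i,\qquad v_{k+1}=\mathrm{Solve}(x,\mathbf y;\mu_k,\bar v_k,8^{-k-1}a).
$$
Return $\hat\theta=v_n$.

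## 4 Theoretical Guarantees

### 4.1 Assumptions and main result

**Assumption 1 (Objectives).** Every $f_i^{(k)}$ is nonnegative and $L$-smooth, and $\theta^0\in\mathcal D$.

**Assumption 2 (Sampling).** Each round independently samples $M$ clients uniformly without replacement. At every point, the stochastic gradient of $f_i^{(k)}$ is unbiased with variance at most $\sigma^2$. Minibatches are independent across clients, steps and rounds. Tasks may share a minibatch.

**Assumption 3 (Reports).** Reports are unbiased and use independent randomness across clients and rounds. At $\theta\in\mathcal D$, each coordinate of a level report has variance at most $\tau^2$. If $[x,\theta]\subset\mathcal D$, each coordinate of a difference report has variance at most $\sigma^2\|\theta-x\|^2/K$.

The last condition follows from Assumption 2 when stochastic gradients are gradients of continuously differentiable minibatch losses. The client evaluates both models on the same $K$ minibatches. If $\bar g_i$ is the gradient averaged over these minibatches, the error equals
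$$
\int_0^1\big\langle(\bar g_i-\nabla f_i^{(k)})(x+t(\theta-x)),\,\theta-x\big\rangle\,dt,
$$
and Jensen's inequality gives the bound. Sample gradients need not be Lipschitz.

**Noise of a query.** In pooled mode, set $\nu^2=\sigma^2/(Nn_pK)$ and $\Xi=\tau^2/(Nn_p)$. In direct mode, set
$$
\nu^2=\frac{\sigma^2}{MK}+\chi\zeta^2,\qquad\Xi=\frac{\tau^2}{M}+\chi\omega^2,\qquad\chi=\frac{N-M}{M(N-1)},
$$
with $\chi=0$ if $N=1$. Here $\zeta^2$ and $\omega^2$ bound, on $\mathcal D$ and for each task, the variance across clients of $\nabla f_i^{(k)}$ and of $f_i^{(k)}$. Pooled mode does not use them.

**Gap and margin.** Define
$$
\Delta=\max\{1,\Phi(\theta^0)-\inf\Phi\},\qquad\rho_\star=\inf\{s_{\min}(\theta):\Phi(\theta)\le\Phi(\theta^0)\}.
$$
Since every slack is at most $r$, we have $\rho_\star\ge\exp(-\Phi(\theta^0))/r^{m-1}>0$. The algorithm knows neither $\Delta$ nor $\rho_\star$.

**Theorem 4.1 (AnchorHV stationarity and safety).** *Let Assumptions 1–3 hold, $0<\delta\le1/2$ and $0<\varepsilon^2\le mL/(2r)$. With probability at least $1-\delta$, AnchorHV terminates and the following hold.*

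1. *The output and every broadcast model satisfy $s_{\min}\ge\rho_\star/6$.*
2. *$\|\nabla\Phi(\hat\theta)\|\le\varepsilon$.*
3. *Let $\rho\ge\rho_\star/6$ be the smallest slack of any model broadcast during the run. In pooled mode the number of rounds satisfies*
$$
T\le C\log\frac r{\rho\delta}\left[\frac{m^3L\Delta\,\sigma^2}{MK\rho^3\varepsilon^4}+\frac{m^2Lr\,\tau^2}{M\rho^4\varepsilon^2}+\frac{N\log2N}{M}\,T_0\right],\tag{3}
$$
*where $C$ is an absolute constant and*
$$
T_0=\frac{mL\Delta}{\rho\varepsilon^2}\sqrt{\frac r\rho}\,\log\frac{m^2L}{\rho\varepsilon^2}.
$$
*In direct mode,*
$$
T\le C\log\frac r{\rho\delta}\left[\frac{m^3L\Delta\,\nu^2}{\rho^3\varepsilon^4}+\frac{m^2Lr\,\Xi}{\rho^4\varepsilon^2}+T_0\right].\tag{4}
$$

As in (1), $\rho$ is a margin along the method's own trajectory. Here it is bounded below by the theorem itself. Pooled mode confines the effect of heterogeneity to the noise-free term, while direct mode is preferable when $N$ is very large.

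**Corollary 4.2 (Rate).** *Let $\mathcal L=\log(r/(\rho_\star\delta))$. For every sufficiently large $T$ there is a choice of $\varepsilon$ such that, with probability at least $1-\delta$, pooled AnchorHV stops within $T$ rounds and*
$$
\|\nabla\Phi(\hat\theta)\|^2\le C'\Big(\frac m{\rho_\star}\Big)^{3/2}\sigma\sqrt{\frac{L\Delta\mathcal L}{MKT}}+C'\,\frac{m^2Lr}{\rho_\star^4}\cdot\frac{\tau^2\mathcal L}{MT}+O\Big(\frac{\log T}T\Big).
$$
*Here $C'$ is absolute, and the last term does not depend on $\sigma$ or $\tau$.*

The rate is thus $O(T^{-1/2})$, with a leading constant that does not involve report noise or heterogeneity. With exact local gradients it is $O(\log T/T)$ for every $\tau$.

At a common margin and up to $\sqrt{\mathcal L}$, the leading term improves on (1) by the factor $\sqrt{mMKr/\rho}$. The part $\sqrt{MK}$ can also be extracted from the proof and remarks of Dehghanpour et al. when clients sample independently.

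### 4.2 Lower bounds

We allow any randomized method in which, per round, $M$ clients each obtain $K$ stochastic gradients of all tasks and one report. Evaluation points may be chosen adaptively and may be unsafe. Communication and memory are unrestricted. A method *succeeds* on an instance if, with probability at least $2/3$, it returns $\hat\theta\in\mathcal D$ with $\|\nabla\Phi(\hat\theta)\|\le\varepsilon$.

**Theorem 4.3 (Both noise terms are necessary).** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$, $r\ge6\rho$, $1\le\Delta\le m$ and $\varepsilon^2\le c_0mL/r$. Suppose that a $T$-round method succeeds on every instance, of any dimension, that satisfies Assumptions 1–3 with $r_i=r$, $\rho_\star\ge\rho$ and $\Phi(\theta^0)-\inf\Phi\le\Delta$. Then*
$$
T\ge c_0\left[\frac{m^3L\Delta\,\sigma^2}{MK\rho^3\varepsilon^4}+\frac{m^2Lr\,\tau^2}{M\rho^4\varepsilon^2}\right].
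$$

The gap never exceeds $m\log(r/\rho_\star)$, so the restriction $\Delta\le m$ costs at most a logarithm. In the stated range, for $\sigma>0$ and small $\varepsilon$, the two theorems determine the minimax number of rounds within a factor $O(\log(r/\rho))$.

The next result shows that the server rule had to be changed.

**Proposition 4.4 (FedHV has an error floor).** *There is an instance with two clients, two convex quadratic tasks, exact gradients and exact client reports for which the following holds. Run FedHV with $M=K=\eta_g=1$, clipping level at most $1$, and step size $\eta_T\le1$ such that $T\eta_T\to\infty$. Then all true slacks stay at least $2$, but*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\theta^t)\|^2\ge192^{-2}.
$$

### 4.3 Pareto stationarity and worst-task slack

We have $\nabla\Phi=\sum_is_i^{-1}\nabla f_i$ and $s_i\le r_i$. As in Proposition 4.3 of Dehghanpour et al., it follows that some convex combination of the task gradients at $\hat\theta$ has norm at most $\varepsilon/\sum_ir_i^{-1}$. The Pareto residual therefore has no floor either.

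The margin $\rho_\star$ can be much smaller than the initial slack. No method can avoid paying for this.

**Proposition 4.5 (The initial slack is not enough).** *For $m\ge13$, there are two instances with $r_i=1$, $L=m^2$, exact gradients and $s_{\min}(\theta^0)\ge1/4$, such that succeeding on both with $\varepsilon\le3$ requires*
$$
T\ge\frac{4\tau^2}{9M}\exp\Big(\frac{m-1}4\Big).
$$

## 5 Discussion

Report noise in federated hypervolume optimization costs $\Theta(\varepsilon^{-2})$ rounds, while gradient noise costs $\Theta(\varepsilon^{-4})$. Both costs can be attained with one weighted local trajectory and with every broadcast model safe.

The guarantee differs in form from (1). It holds with high probability for the returned model, whereas (1) bounds an expected time average. It uses independence across clients, and variance bounds that hold uniformly rather than along one trajectory. Local client iterates need not be safe, and the proof never evaluates $\Phi$ at them. We do not claim that the noise-free term in (3) is optimal, and we have not evaluated AnchorHV empirically.

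## Appendix A: Full Theoretical Development

Moments of a query are conditional on everything that precedes it. In this appendix, $O(\cdot)$ hides only absolute constants.

### A.1 Basic Properties

The definitions of Section 3.2 and the condition $\varepsilon^2\le mL/(2r)=\lambda/\kappa$ give
$$
\kappa\lambda=\frac{mG^2}{\hat\rho^2},\quad\kappa\lambda R^2=m,\quad2\le\kappa\le\frac\lambda{\varepsilon^2},\quad\kappa\lambda a^2\le52^{-2},\quad a\le\frac R{52},\quad\bar e\le\hat\rho.\tag{5}
$$

A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Hence $\|\nabla f_i\|\le G$ on $\mathcal D$. Integrating along a segment from $x$ up to its first exit from $\mathcal D$ shows that
$$
s_{\min}(x)\ge3\hat\rho\quad\Longrightarrow\quad s_{\min}\ge2\hat\rho\ \text{ on }B(x,R).\tag{6}
$$

If more than half of $q$ points lie within distance $b$ of a target, their medoid lies within $3b$ of it. Indeed, each of these good points has a majority ball of radius at most $2b$. So does the medoid, and its ball contains a good point.

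**Lemma A.1 (Query moments).** *Let $[x,\theta]\subset\mathcal D$ and $\eta_\ell LK\le1/2$. In either mode, $g=\sum_iw_i\nabla f_i(\theta)+\xi+\xi'$, where*
$$
\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\nu^2,\qquad\mathbb E\|\xi'\|^2\le4\eta_\ell^2L^2K^2(G+\sigma)^2 .
$$
*Averaged level and difference reports are unbiased, with coordinate variances at most $\Xi$ and $\nu^2\|\theta-x\|^2$ respectively.*

*Proof.* Let $h_k=\sum_iw_i\nabla f_i^{(k)}$, and let $\theta_{k,s}$ be the local iterates. The vector $-\Delta\theta_k/(\eta_\ell K)$ is the sum of three parts:

- the gradient $h_k(\theta)$;
- an average of $K$ martingale differences, each of variance at most $\sigma^2$ by Jensen's inequality over tasks;
- the drift $K^{-1}\sum_s(h_k(\theta_{k,s})-h_k(\theta))$.

Let $U_k=\max_{s<K}(\mathbb E\|\theta_{k,s}-\theta\|^2)^{1/2}$. Minkowski's inequality gives $U_k\le\eta_\ell K(\|h_k(\theta)\|+\sigma+LU_k)$, so $U_k\le2\eta_\ell K(\|h_k(\theta)\|+\sigma)$. The drift has second moment at most $L^2U_k^2$. Also,
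$$
\frac1N\sum_k\|h_k(\theta)\|^2\le2L\sum_iw_if_i(\theta)\le G^2 .
$$
Taking $\xi'$ to be the averaged drift proves its bound.

In pooled mode, the $Nn_p$ retained replies are independent and all clients have equal weight. This gives the remaining claims.

In direct mode there are $M$ independent replies. Sampling without replacement adds an orthogonal error whose variance is $\chi$ times the variance across clients. The latter is at most $\zeta^2$ for $h_k(\theta)$ and at most $\omega^2$ for levels. For differences it is at most $\zeta^2\|\theta-x\|^2$, by integration along $[x,\theta]$. ∎

### A.2 The Proximal Solver

Use the variable $z=(\sqrt\mu\,\theta,\mathbf u)$ in $\mathcal Z=\sqrt\mu\,B(x,R)\times(0,1]^m$. Define
$$
A(z)=\Big(\mu^{-1/2}\Big[\hat\rho^{-1}\sum_iu_i\nabla f_i(\theta)+2\mu(\theta-v)\Big],\ \ \hat\rho^{-1}(\mathbf s(\theta)-\mathbf e)+\mathbf u\Big).
$$
Let $h(z)=-\sum_i(\log u_i+u_i^2/2)$ on $\mathcal Z$, and $h=+\infty$ elsewhere. This function is closed and convex. For $\gamma<1$, the map $\mathrm{prox}_{\gamma h}$ projects the first block onto the ball and sends each dual coordinate $t$ to
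$$
\min\Big\{1,\ \frac{t+\sqrt{t^2+4\gamma(1-\gamma)}}{2(1-\gamma)}\Big\}.
$$

One query at $\theta$, with weights $\mathbf u/\|\mathbf u\|_1$ and anchor $x$, returns $g$ and a difference report $\hat{\mathbf d}$. The estimate $\hat A(z)$ replaces $\sum_iu_i\nabla f_i(\theta)$ by $\|\mathbf u\|_1g$, and replaces $\mathbf s(\theta)-\mathbf e$ by $\mathbf r-\mathbf y-\hat{\mathbf d}$.

Set
$$
\Lambda=3+\sqrt\kappa,\qquad b=\frac\alpha{12},\qquad S^2=\frac{3m^2\nu^2}{\hat\rho^2\mu},\qquad\eta_\ell=\frac{\hat\rho\mu\alpha}{102\,mLK(G+\sigma)},
$$
$$
n_1=\Big\lceil4\Lambda\log\frac{9m}{\mu b^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{768S^2}{\mu b^2}\Big\rceil,\qquad\gamma_t=\frac4{8\Lambda+(t-n_1)_+}.
$$
A run starts from $z_0=(\sqrt\mu\,x,\mathbf 1)$ and performs $n_1+n_2$ steps
$$
z_t'=\mathrm{prox}_{\gamma_th}\big(z_t-\gamma_t\hat A(z_t)\big),\qquad z_{t+1}=\mathrm{prox}_{\gamma_th}\big(z_t-\gamma_t\hat A(z_t')\big).
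$$
Solve makes $q$ independent runs and returns the medoid of their final models. Its queries and its output lie in $B(x,R)$.

**Lemma A.2 (Solver).** *Let $s_{\min}(x)\ge3\hat\rho$, $\|\mathbf e\|\le\hat\rho$, $\lambda\le\mu\le2\kappa\lambda$ and $\alpha\le a$. Then the minimizer in (2) is unique, and:*

1. *$\|p_{\mathbf e}-p_{\mathbf 0}\|\le\|\mathbf e\|/(\hat\rho\sqrt\mu)$.*
2. *The output $\tilde\theta$ satisfies $\mathbb P(\|\tilde\theta-p_{\mathbf e}\|>t\alpha)\le(2t)^{-q}$ for all $t\ge1$.*
3. *The number of queries is*
$$
O\Big(q\sqrt\kappa\log\frac m{\mu\alpha^2}+\frac{q\,m^2\nu^2}{\hat\rho^2\mu^2\alpha^2}\Big).
$$

*Proof.* **The operator.** $A$ is the saddle operator of
$$
-\hat\rho^{-1}\langle\mathbf u,\mathbf s(\theta)-\mathbf e\rangle+\mu\|\theta-v\|^2-\|\mathbf u\|^2/2 .
$$
This function is $1$-strongly concave in $\mathbf u$. It is strongly convex in $\sqrt\mu\,\theta$ with modulus $2-\lambda/\mu\ge1$. Hence $A$ is $1$-strongly monotone on $\mathcal Z$.

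The diagonal blocks of $A$ have Lipschitz constants at most $3$ and $1$. The off-diagonal blocks have constants at most $\sqrt mG/(\hat\rho\sqrt\mu)\le\sqrt\kappa$. So $A$ is $\Lambda$-Lipschitz.

Let $p_{\mathbf e}$ be any minimizer in (2), and put $u_i^*=\hat\rho/(s_i(p_{\mathbf e})-e_i)$. By (6), $u_i^*\in(0,1]$. The point $z^*=(\sqrt\mu\,p_{\mathbf e},\mathbf u^*)$ satisfies $-A(z^*)\in\partial h(z^*)$. In the first block this is the optimality condition for (2). In the second block both sides equal $-1/u_i^*-u_i^*$. Therefore
$$
\langle A(z),z-z^*\rangle+h(z)-h(z^*)\ge\|z-z^*\|^2\qquad(z\in\mathcal Z).\tag{7}
$$

Strong monotonicity makes the solution of this inclusion unique. The operators for $\mathbf e$ and $\mathbf 0$ differ by a constant vector of norm $\|\mathbf e\|/\hat\rho$, so their solutions differ by at most that amount. This proves part 1.

**The noise.** By (5), $\eta_\ell LK\le1/2$. Lemma A.1 and $\|\mathbf u\|_1\le m$ split $\hat A-A$ into two parts. The first is centered, with second moment at most
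$$
\frac{m^2\nu^2}{\hat\rho^2\mu}+\frac{m\nu^2R^2}{\hat\rho^2}=\frac{m^2\nu^2}{\hat\rho^2}\Big(\frac1\mu+\frac1{\kappa\lambda}\Big)\le S^2 .
$$
The second has second moment at most $\mu\alpha^2/51^2\le\beta^2$, where $\beta^2:=\mu b^2/18$.

**One step.** Write $z,z',z^+,\gamma$ for $z_t,z_t',z_{t+1},\gamma_t$. The two proximal steps satisfy
$$
2\gamma\big[\langle\hat A(z'),z^+-z^*\rangle+h(z^+)-h(z^*)\big]\le\|z-z^*\|^2-\|z^+-z^*\|^2-\|z-z^+\|^2,
$$
$$
2\gamma\big[\langle\hat A(z),z'-z^+\rangle+h(z')-h(z^+)\big]\le\|z-z^+\|^2-\|z'-z^+\|^2-\|z-z'\|^2 .
$$
Add them, then use Young's inequality and (7) at $z'$:
$$
\begin{aligned}
\|z^+-z^*\|^2\le{}&\|z-z^*\|^2-\|z-z'\|^2+\gamma^2\|\hat A(z')-\hat A(z)\|^2\\
&-2\gamma\|z'-z^*\|^2-2\gamma\langle\hat A(z')-A(z'),z'-z^*\rangle .
\end{aligned}
$$
In expectation, the last term is at most $\gamma\beta^2+\gamma\,\mathbb E\|z'-z^*\|^2$. Moreover,
$$
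\mathbb E\|\hat A(z')-\hat A(z)\|^2\le2\Lambda^2\,\mathbb E\|z-z'\|^2+16(S^2+\beta^2).
$$
We have $\gamma\le1/(2\Lambda)\le1/8$, and
$$
\tfrac12\|z-z'\|^2+\gamma\|z'-z^*\|^2\ge\tfrac\gamma2\|z-z^*\|^2 .
$$
So $X_t=\mathbb E\|z_t-z^*\|^2$ obeys
$$
X_{t+1}\le(1-\gamma_t/2)X_t+16\gamma_t^2S^2+3\gamma_t\beta^2 .
$$

**Conclusion.** We have $X_0\le\mu R^2+m\le3m$ and $\gamma_{t+1}\ge\gamma_t(1-\gamma_t/4)$. Induction gives
$$
X_t\le3m\Big(1-\frac1{4\Lambda}\Big)^{\min\{t,n_1\}}+64\gamma_tS^2+6\beta^2 .
$$
At $t=n_1+n_2$, each term is at most $\mu b^2/3$. Each run therefore has mean squared model error at most $b^2$.

Fix $t\ge1$. By Markov's inequality, a run misses $p_{\mathbf e}$ by more than $t\alpha/3$ with probability at most $(4t)^{-2}$. At least half of the runs do so with probability at most $2^q(4t)^{-q}$. The medoid property gives part 2. The number of queries is $2q(n_1+n_2)$, which gives part 3. ∎

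### A.3 Objective-Report Analysis

An *epoch* consists of a reset and the moves that follow it before the next reset. The next lemma controls a whole epoch at once, without a union bound over its moves.

**Lemma A.3 (Tracker).** *Suppose that the queries of an epoch are made on safe segments, which may be chosen adaptively. With probability at least $1-\exp(-q)$, every reading in the epoch has Euclidean error at most $\bar e$. For the reset in phase 3, the bound is $\bar e/\sqrt\kappa$.*

*Proof.* Update the $q$ estimates one at a time. The error $\mathbf e^{(c)}$ of estimate $c$ is a martingale started at zero, whose first increment is the reset noise.

By Lemma A.1, the reset increment has second moment at most $V/2$. A move of length $l$ has conditional second moment at most $V\lambda l^2/(2m)$. Let $V^{(c)}$ be the running sum of these bounds. The reset rule ensures $V^{(c)}\le V$.

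If $\xi$ is centered and $\mathbb E\|\xi\|^2\le V'$, then
$$
\mathbb E\big[1+\|\mathbf e+\xi\|^2/V\big]\le\big(1+\|\mathbf e\|^2/V\big)\exp(V'/V).
$$
It follows that
$$
W=\prod_{c=1}^q\big(1+\|\mathbf e^{(c)}\|^2/V\big)\exp(-V^{(c)}/V)
$$
is a nonnegative supermartingale with initial value $1$. By Ville's inequality, $W<\exp(q)$ at all times with probability at least $1-\exp(-q)$.

On that event, $\prod_c(1+\|\mathbf e^{(c)}\|^2/V)<\exp(2q)<65^{q/2}$. So at all times more than half of the errors have norm at most $8\sqrt V$. The medoid then has error at most $24\sqrt V=\bar e$. For phase 3, replace $V$ by $V/\kappa$. ∎

### A.4 Analysis of One Trial

**Lemma A.4.** *With probability at least $1-\delta/(2\kappa)$, a trial with margin $\hat\rho$ has the following properties.*

1. *Every broadcast model other than $\theta^0$ has $s_{\min}\ge2\hat\rho$.*
2. *If the trial is abandoned, then some broadcast model has $s_{\min}<5\hat\rho$, and $\rho_\star<6\hat\rho$.*
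3. *Otherwise it returns $\hat\theta$ with $s_{\min}(\hat\theta)\ge2\hat\rho$ and $\|\nabla\Phi(\hat\theta)\|\le\varepsilon$.*
4. *The number of queries is*
$$
O\Big(q\,\frac{\lambda\Delta}{\varepsilon^2}\Big[\sqrt\kappa\log\frac{m\lambda}{\varepsilon^2}+\frac{m^2\nu^2}{\hat\rho^2\varepsilon^2}\Big]+q\,\frac{m^2Lr\,\Xi}{\hat\rho^4\varepsilon^2}\Big).\tag{8}
$$

*Proof.* At stage $j$ of phase 1, let $\tilde p_j$ be the target (2) of the call. Let $p_j$ be the corresponding minimizer with $\mathbf e=\mathbf 0$, and let $p_0=\theta^0$. Put
$$
E_j=\|x_{j+1}-\tilde p_j\|,\quad H_j=\|x_{j+1}-p_j\|,\quad D_j=\|p_j-x_j\|,\quad l_j=\|x_{j+1}-x_j\| .
$$
Call each of the following events a *violation*.

- (V1) A reading exceeds the error bound of Lemma A.3.
- (V2) $E_j>R/2$ for some $j$.
- (V3) $\sum_{i\le j}E_i^2>4ja^2$ for some $j$.
- (V4) A call in phase 2 or 3 misses its target by more than its parameter $\alpha$.
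- (V5) Every index drawn in phase 2 has $D_i>17a$.

For the analysis, halt the trial at its first violation. This does not change the probability that no violation occurs. We first derive what holds before a violation, and then bound the probability of one.

**Safety.** An anchor that passes the test has $s_{\min}\ge4\hat\rho-\bar e\ge3\hat\rho$. Apart from the initial reset at $\theta^0$, all queries lie in balls $B(x,R)$ around such anchors, and so does the output. Now (6) gives property 1 and the slack bound in property 3. It also shows that the hypotheses of Lemmas A.2 and A.3 hold throughout the halted trial.

**Descent.** By Lemma A.2, $\|\tilde p_j-p_j\|\le a$. Hence $H_j\le R$ and $\sum_{i\le j}H_i^2\le9ja^2$. Also $H_0=0$. In particular, $p_{j-1}$ is feasible at stage $j$, so
$$
\Phi(p_j)+\lambda D_j^2\le\Phi(p_{j-1})+\lambda H_{j-1}^2 .
$$
Suppose that the stopping rule does not fire at stage $j$. View $l,D,H$ as vectors indexed by $1,\dots,j$. Then $\|l\|>9a\sqrt j\ge3\|H\|$, and so $\|D\|\ge\|l\|-\|H\|\ge\frac23\|l\|$. Summing the descent inequality gives
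$$
\Phi(p_j)\le\Phi(\theta^0)-\frac\lambda3\sum_{i\le j}l_i^2,\qquad\text{hence}\qquad81ja^2<\sum_{i\le j}l_i^2\le\frac{3\Delta}\lambda.\tag{9}
$$
Thus at most $1+\Delta/(27\lambda a^2)\le\Delta/(\lambda a^2)$ stages are started.

Each reset after the first uses up more than $m/\lambda$ of the sum in (9), so phase 1 has at most $1+3\Delta/m$ epochs. If the first test is passed, then $s_{\min}(\theta^0)\ge3\hat\rho$. Since $\Phi\ge-m\log r$, this gives $\Delta\le m\kappa$. If the first test fails, there is one epoch. In both cases phase 1 has at most $4\kappa$ epochs.

**Abandonment.** If the test fails at $x_j$, then $s_{\min}(x_j)<5\hat\rho$, and the tracker has broadcast $x_j$. We have $\Phi(p_{j-1})\le\Phi(\theta^0)$, by (9) if $j>1$ and by definition if $j=1$. Therefore
$$
\rho_\star\le s_{\min}(p_{j-1})\le s_{\min}(x_j)+GH_{j-1}<6\hat\rho .
$$
This proves property 2.

**Selection.** When the rule fires, $\|D\|\le\|l\|+\|H\|\le12a\sqrt J$. Since $144/289<1/2$, more than half of the indices have $D_i\le17a$.

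Without a violation, one such index is drawn, and $\|x_i'-p_i\|\le2a$ for every drawn index. The selected anchor then has $\|x_i'-x_i\|\le19a$, and hence $D_i\le21a$.

**Refinement.** Now $\|\mathbf e\|\le\bar e/\sqrt\kappa$. Let $\pi_k$ minimize
$$
\Psi_k(\theta)=\Phi_{\mathbf e}(\theta)+\lambda\sum_{i=0}^k4^i\|\theta-v_i\|^2
$$
over $B(x,R)$. Up to an additive constant, this is problem (2) with parameters $\mu_k,\bar v_k$. For $k<n$ we have $\lambda\le\mu_k\le2\kappa\lambda$. By Lemma A.2, $\|\pi_0-x\|\le22a$.

Let $1\le k<n$. Adding $\Psi_{k-1}(\pi_{k-1})\le\Psi_{k-1}(\pi_k)$ and $\Psi_k(\pi_k)\le\Psi_k(\pi_{k-1})$ gives
$$
\|\pi_k-v_k\|\le\|\pi_{k-1}-v_k\|\le8^{-k}a .
$$
Hence $\|\pi_k-\pi_{k-1}\|\le2\cdot8^{-k}a$. For $\pi=\pi_{n-1}$, summing these bounds yields
$$
\|\pi-x\|\le23a<R,\qquad\|\pi-v_k\|\le2\cdot8^{-k}a\quad(1\le k<n).
$$
So $\pi$ is interior to the ball, and $\nabla\Psi_{n-1}(\pi)=0$. It follows that
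$$
\|\nabla\Phi_{\mathbf e}(\pi)\|\le46\lambda a+4\lambda a\sum_{k\ge1}2^{-k}=50\lambda a .
$$

On the ball, both $s_i$ and $s_i-e_i$ are at least $\hat\rho$. Thus $\nabla\Phi_{\mathbf e}$ is Lipschitz there with constant $mL/\hat\rho+mG^2/\hat\rho^2\le2\kappa\lambda$. Since $\kappa\le4^n$ and $n\ge1$,
$$
\|\nabla\Phi_{\mathbf e}(v_n)-\nabla\Phi_{\mathbf e}(\pi)\|\le2\kappa\lambda8^{-n}a\le\lambda a .
$$
Finally, by (5),
$$
\|\nabla\Phi(v_n)-\nabla\Phi_{\mathbf e}(v_n)\|\le\frac{\sqrt m\,G\|\mathbf e\|}{\hat\rho^2}=\frac{\sqrt{\kappa\lambda}\,\|\mathbf e\|}{\hat\rho}\le\lambda a .
$$
The three bounds sum to $52\lambda a=\varepsilon$, which proves property 3.

**Probability of a violation.** By Lemma A.3, (V1) has probability at most $(4\kappa+1)2^{-q}$. Events (V4) and (V5) have probability at most $(q+n)2^{-q}$ and $2^{-q}$.

For (V2), apply Lemma A.2 with $t=R/(2a)$. Each stage contributes at most $2^{-q}\cdot4a^2/R^2$. Solve is called only if the first test is passed, in which case $\Delta\le m\kappa$. The total is therefore at most
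$$
2^{-q}\,\frac{4\Delta}{\lambda R^2}\le4\kappa^22^{-q}.
$$

For (V3), let $Z_j=(E_j^2/a^2-1)_+$, with $Z_j=0$ if the call is not made. Lemma A.2 gives $\mathbb P(Z_j>t\mid\text{past})\le2^{-q}(1+t)^{-q/2}$. Since $q\ge6$,
$$
\mathbb E[Z_j^2\mid\text{past}]\le2^{-q}\int_0^\infty\frac{2t\,dt}{(1+t)^3}=2^{-q},\qquad\bar Z_j:=\mathbb E[Z_j\mid\text{past}]\le\frac18 .
$$
The martingale $Y_j=\sum_{i\le j}(Z_i-\bar Z_i)/i$ has second moments at most $2\cdot2^{-q}$. By the Kolmogorov–Doob inequality, $\sup_j|Y_j|\le1$ except with probability $2\cdot2^{-q}$. On that event, summation by parts gives, for every $j$,
$$
\sum_{i\le j}(Z_i-\bar Z_i)=jY_j-\sum_{i<j}Y_i\le2j .
$$
Then $\sum_{i\le j}E_i^2\le(1+\frac18+2)ja^2$, so (V3) does not occur.

Using $n\le\kappa$, $\kappa\ge2$ and $q\le2^{q/2}$, the five probabilities sum to at most
$$
(8\kappa^2+q)2^{-q}\le9\kappa^22^{-q/2}\le\frac\delta{2\kappa}.
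$$

**Cost.** One call in phase 1 together with one move costs $O(Q_1)$ queries, where
$$
Q_1=q\Big[\sqrt\kappa\log\frac{m\lambda}{\varepsilon^2}+\frac{m^2\nu^2}{\hat\rho^2\varepsilon^2}\Big].
$$
There are $O(\lambda\Delta/\varepsilon^2)$ stages, and phase 2 makes at most $J$ further calls.

In phase 3, call $k$ has $\mu\alpha\ge2^{-k}\lambda a/8$ and $\mu\alpha^2\ge\lambda a^2/(64\kappa^2)$. Since $\kappa\le\lambda/\varepsilon^2$, it costs $O(4^kQ_1)$. These costs sum to $O(\kappa Q_1)=O(\lambda Q_1/\varepsilon^2)$.

All resets, including the one in phase 3, cost
$$
O\Big(q\kappa\Big(1+\frac{m\Xi}{\bar e^2}\Big)\Big)=O\Big(q\kappa+q\,\frac{m^2Lr\,\Xi}{\hat\rho^4\varepsilon^2}\Big).
$$
Adding these contributions proves (8). ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Successive trials have $\kappa=2,4,8,\dots$. With probability at least $1-\delta/2$, the conclusions of Lemma A.4 hold for all trials that are run. We work on this event.

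A trial with $\hat\rho\le\rho_\star/6$ cannot be abandoned, so the algorithm terminates. The first trial is abandoned, since passing its test would require a slack of at least $3r$. Let $\hat\rho_f$ be the margin of the final trial. The trial with margin $2\hat\rho_f$ was abandoned, so
$$
\rho_\star<12\hat\rho_f,\qquad\rho<10\hat\rho_f .
$$
The output and every broadcast model other than $\theta^0$ have slack at least $2\hat\rho_f>\rho_\star/6$. Also $s_{\min}(\theta^0)\ge\rho_\star$. This proves part 1. Part 2 is property 3 of Lemma A.4.

Each term in (8) at least doubles when $\hat\rho$ is halved. The total number of queries is therefore at most a constant times (8) evaluated at $\rho/10$. In either mode, this is the right side of (4). In direct mode a query is one round, so (4) follows.

In pooled mode, divide each query into blocks of $\lceil4Nn_p/M\rceil$ rounds. In one block, the number of replies of a given client is binomial with mean at least $4n_p$. By the Chernoff bound, it is below $n_p$ with probability at most $\exp(-9n_p/8)\le1/(2N)$. Each block therefore completes the query with probability at least $1/2$.

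The number $B_i$ of blocks used by query $i$ is thus conditionally dominated by a geometric variable with parameter $1/2$. This gives $\mathbb E[\exp(B_i/4-1)\mid\text{past}]\le1$. By Ville's inequality, with probability at least $1-\delta/2$,
$$
\sum_{i\le Q}B_i\le4Q+4\log(2/\delta)\qquad\text{for all }Q.
$$
Multiply the query bound by $O(Nn_p/M)$ and substitute the pooled values of $\nu^2$ and $\Xi$. This proves (3).

For the corollary, use $\rho\ge\rho_\star/6$ in (3). Take the smallest $\varepsilon^2$ for which each of the three terms is at most $T/3$. For large $T$, this value is at most $mL/(2r)$. ∎

### A.6 Proof of Theorem 4.3

We prove each term separately, using identical clients. The theorem follows because the larger term is at least half of the sum.

**Gradient noise.** We use the following result of Arjevani et al. (2023). It is the in-probability form of their Theorem 3, given by their Lemmas 6 and 7 with failure probability $1/2$ after rescaling.

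> There are absolute constants $c_1,c_2>0$ with the following property. Let $\varepsilon_0^2\le c_1LD$. Consider a randomized algorithm that makes at most $c_2LD\sigma^2/\varepsilon_0^4$ calls to an oracle returning the exact value $f(\theta)$ and an unbiased gradient of variance at most $\sigma^2$. Then there exist such an oracle and an $L$-smooth $f$ with $f(0)-\inf f\le D$, in sufficiently high dimension, for which the output satisfies $\|\nabla f\|>\varepsilon_0$ with probability at least $1/2$.

Take $D=\rho\Delta/m\le\rho$, $\varepsilon_0=2\rho\varepsilon/m$ and $\theta^0=0$. Then $\varepsilon_0^2\le c_0LD$, so the result applies when $c_0\le c_1$.

Given $f$, let every task be $f-f(0)+r-\rho$, which is nonnegative. All tasks share the oracle's stochastic gradient, and all reports are exact. The common slack is $s=\rho+f(0)-f\le2\rho$. Hence
$$
\rho_\star=\rho,\qquad\Phi(0)-\inf\Phi\le m\log(1+D/\rho)\le\Delta .
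$$
On $\mathcal D$ we have $\|\nabla\Phi\|=m\|\nabla f\|/s\ge m\|\nabla f\|/(2\rho)$. A successful method therefore finds $\|\nabla f\|\le\varepsilon_0$ with probability at least $2/3$.

Its $T$ rounds can be simulated with at most $4MKT$ oracle calls, including the calls for the reports and for $f(0)$. Therefore
$$
4MKT>\frac{c_2LD\sigma^2}{\varepsilon_0^4}=\frac{c_2}{16}\cdot\frac{m^3L\Delta\sigma^2}{\rho^3\varepsilon^4}.
$$

**Report noise.** Let $d=1$, $\theta^0=0$ and $k=\lfloor m/2\rfloor\ge m/3$. Choose $b>0$ with $Lb^2/2=r-3\rho$, so that $Lb\ge\sqrt{Lr}$. Put
$$
\alpha_0=\frac{7\rho^2\varepsilon}{m\sqrt{Lr}} .
$$
For $c_0\le1/2$, the hypotheses give $\alpha_0\le\rho/\sqrt m$. For $\alpha\in\{\alpha_0,-\alpha_0\}$, take $k$ copies of each of the nonnegative tasks
$$
f_\pm(\theta)=\tfrac L2(\theta\pm b)^2+\rho\pm\alpha .
$$
If $m$ is odd, add one task equal to zero. The slacks of $f_\pm$ are
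$$
s_\pm=2\rho-L\theta^2/2\mp(Lb\theta+\alpha).
$$

Both instances are admissible. On the initial sublevel set, $s_+s_-\ge4\rho^2-\alpha^2\ge3\rho^2$ and $s_++s_-\le4\rho$. These inequalities force $s_\pm\ge\rho$, so $\rho_\star\ge\rho$. Since $s_+s_-\le4\rho^2$ on $\mathcal D$, the gap is at most
$$
k\log\frac{4\rho^2}{4\rho^2-\alpha^2}\le\frac{k\alpha^2}{3\rho^2}\le1 .
$$

On $\mathcal D$,
$$
\Phi'(\theta)=kL\,\frac{\theta(s_++s_-)+2b(Lb\theta+\alpha)}{s_+s_-}.
$$
If $\alpha\theta\ge0$, then $|\Phi'(\theta)|\ge kLb\alpha_0/(2\rho^2)\ge7\varepsilon/6$. So a successful output has the sign opposite to $\alpha$. The laws of the output on the two instances then have total variation distance at least $1/3$.

Let gradients and difference reports be exact. They do not depend on $\alpha$. Let a level report return $f_\pm(\theta)\pm\tau Z$, with one fresh standard Gaussian $Z$ shared by all these tasks. Each report contributes at most $2\alpha_0^2/\tau^2$ to the Kullback–Leibler divergence between the two transcripts.

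The chain rule and Pinsker's inequality give $2MT\alpha_0^2/\tau^2\ge2/9$. That is,
$$
T\ge\frac{m^2Lr\,\tau^2}{441\,M\rho^4\varepsilon^2}.\qquad∎
$$

### A.7 Proof of Proposition 4.4

Let $d=1$, $\theta^0=0$ and $r_1=r_2=5$. Define
$$
f_1^{(1)}=\tfrac12(\theta-1)^2,\qquad f_1^{(2)}=\tfrac12(\theta-1)^2+2,\qquad f_2^{(1)}=f_2^{(2)}=\tfrac12(\theta+1)^2+1 .
$$
FedHV takes weights proportional to the inverse reported slacks of the previous round. With $\eta=\eta_T$, its update is
$$
\theta^{t+1}=(1-\eta)\theta^t+\eta(w_1^t-w_2^t).
$$
The iterates therefore stay in $[-1,1]$. There the true slacks lie in $[2,4]$ and the reported slacks are at least $1$, so clipping has no effect.

We have $s_2-s_1=-2\theta$ and $S:=s_1+s_2=7-\theta^2\in[6,7]$. The reported first slack is $s_1+1$ or $s_1-1$, with equal probability. For $t\ge1$, the mean of $w_1^t-w_2^t$ given $\theta^{t-1}=\theta$ is
$$
\frac12\Big[\frac{1-2\theta}{S-1}-\frac{1+2\theta}{S+1}\Big]=\frac{1-2\theta S}{S^2-1}\ge\frac1{48}-|\theta| .
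$$
Summing the expected updates over $1\le t<T$ gives
$$
\frac2\eta\ge\frac{T-1}{48}-2\sum_{t<T}\mathbb E|\theta^t| .
$$
Hence $\liminf_TT^{-1}\sum_{t<T}\mathbb E|\theta^t|\ge1/96$.

The function $\Phi$ is even, and $\Phi''\ge1/s_1+1/s_2\ge1/2$ on $[-1,1]$. So $|\Phi'(\theta)|\ge|\theta|/2$ there. Jensen's inequality completes the proof. ∎

### A.8 Proof of Proposition 4.5

Let $d=1$, $\theta^0=1$ and $k=(m-1)/4\ge3$. Put $\psi(\theta)=1/(1+\exp(-k(\theta-1)))$. Take
$$
f_1=1-\psi+\alpha,\qquad f_i=\theta^2/2\quad(i\ge2),
$$
with $\alpha\in\{0,\alpha_1\}$, where $\alpha_1=\psi(1/2)\le\exp(-k/2)\le1/4$. All tasks are nonnegative and $m^2$-smooth, and all initial slacks are at least $1/4$.

If $\alpha=\alpha_1$, every safe point has $\theta>1/2$. If $\alpha=0$, every safe point with $\theta>1/2$ has
$$
\Phi'(\theta)=\frac{(m-1)\theta}{1-\theta^2/2}-k(1-\psi(\theta))>2k-k\ge\varepsilon .
$$
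A method that succeeds on both instances therefore distinguishes them, with total variation distance at least $1/3$.

Let gradients and difference reports be exact, and add $\mathcal N(0,\tau^2)$ noise to level reports of $f_1$. The divergence between the transcripts is at most $MT\alpha_1^2/(2\tau^2)$. By Pinsker's inequality it must be at least $2/9$. Hence
$$
T\ge\frac{4\tau^2}{9M\alpha_1^2}\ge\frac{4\tau^2}{9M}\exp(k).\qquad∎
$$
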